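\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mK}{{\mathcal K}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\mI}{{\mathcal I}}
\newcommand{\mF}{{\mathcal F}}
\newcommand{\mP}{{\mathcal P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\coS}{\langle\mathcal S\rangle}
\newcommand{\sm}{\sigma_{\max}}
\newcommand{\T}{\mathsf T}

\begin{document}
\title{Proportional Scheduling in Multihop Networks with Smooth Queueing Disciplines and Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Proportional Scheduler divides service among the links of a multihop switched network using queue lengths alone. It is known to be maximum stable when links serve packets in random order or in FIFO order. We show that the order of service can largely be left to an adversary. For finitely many classes and i.i.d.\ arrivals of finite mean, the queues are tight at every subcritical load under one smoothness condition: the probability that a packet is served, as a function of its position, has total variation beyond position $L$ that vanishes uniformly as $L\to\infty$. These probabilities may depend on the routes and on the whole history. Every rule that never favors a newer packet over an older one qualifies. Higher moments of the arrivals give moment bounds that are uniform in time.

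When this variation is $O(1/L)$ and the schedule set is monotone, we also remove the optimization step. A random access rule, whose only global input is the longest queue length, then keeps the queues tight at every subcritical load. Finally, the variation cannot merely be small. For each $L$ we give a subcritical six-link network that is unstable under every discipline confined to the $L$ newest packets.
\end{abstract}

\section{Introduction}

In a switched network, only certain combinations of links may transmit together. The BackPressure policy of Tassiulas and Ephremides \cite{TE} stabilizes such a network at every subcritical load, but it keeps a queue for each route or destination. Walton \cite{W} showed that one queue per link is enough. His Proportional Scheduler chooses service rates by proportional fairness and then serves packets drawn uniformly from each queue. His main multihop result \cite[Theorem 2]{W} is that the fluid model of this policy is stable throughout the capacity region.

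Dai and Harrison \cite[Chapter 12]{DH} give a proof of positive recurrence for this policy. Bramson, D'Auria and Walton \cite{BDW} proved positive recurrence when random order is replaced by FIFO. These results build on the potential function of Massouli\'e \cite{M} and on two entropy functions of Bramson \cite{B1,B2}, one for each discipline. Li and Srikant \cite{LS} give another per-link scheduler, again with random order. MaxWeight, by contrast, can be unstable in multihop networks \cite{BDW2}.

Some restriction on the order of service is needed, even for links that do not interfere. Priorities can destabilize a subcritical network \cite{RS}. In continuous time, Kelly's position-based disciplines are stable under Poisson arrivals and class-independent exponential service \cite{K}. However, Bramson \cite{B3} showed that LIFO can be unstable under renewal arrivals, and he doubted that a general stability theory exists for such disciplines.

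This paper relaxes both steps of the Proportional Scheduler: the choice of packets and the choice of rates.

\subsection{Policies and Results}

Number the packets of a queue from oldest to newest. Let $p_i$ be the probability, given the past, that the $i$th packet is served in the next slot. We call a discipline \emph{smooth} if, at every link and time,
\[
\sum_{i\ge L}|p_i-p_{i+1}|\le\omega(L)\qquad\text{for all }L\ge1,
\]
where $\omega$ is a fixed function that tends to zero.

We assume finitely many classes and i.i.d.\ arrivals of finite mean. Theorem \ref{T1} shows that the Proportional Scheduler is maximum stable under every smooth discipline. Theorem \ref{T2} obtains stability for a random access scheduler, when $\omega(L)=O(1/L)$ and the schedule set is monotone. Theorem \ref{T3} shows that $\omega$ cannot be allowed a positive limit, however small.

\subsection{Contributions}

\begin{itemize}
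\item Random order and FIFO become two cases of one theorem, which concerns the queueing process itself and includes moment and tail bounds. Links may use different smooth disciplines and change them in every slot. The choices may be made by an adversary who sees all routes.
\item Walton \cite{W} suggested tracking the optimal rates online, and extending single-hop random access results \cite{JW,SS} to multihop networks. Theorem \ref{T2} does both, with one queue per link and arbitrary routes. The per-link policies of Ji, Joo and Shroff \cite{JJS} are proved stable when routes form no loops. As in \cite{SS}, our links must know the longest queue length.
\item For uniform service among the $w(Q)$ newest of $Q$ packets, with $w$ nondecreasing, we obtain an exact criterion. The Proportional Scheduler stabilizes all subcritical networks of unit-capacity links if and only if $w$ is unbounded.
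\end{itemize}

A smooth discipline can react to fluctuations that vanish under fluid scaling. We therefore apply the entropy ideas of \cite{B1,B2,M,BDW} directly to sample paths. The entropy of a queue's output on a coarse time scale is essentially bounded by that of its input on a fine scale. To close this estimate around cycles, we find two scales on which the entropy is almost equal. This pigeonhole step is modeled on Tao's entropy decrement argument \cite{Tao}.

The random access rule combines gradient scheduling \cite{KW,St} with the Glauber dynamics of \cite{JW,SS}. The counterexample is in the spirit of \cite{RS,B3}.

\subsection{Organization}

Sections \ref{S2} and \ref{S3} define the network and the policies. Section \ref{S4} states the three theorems, which are proved in Sections \ref{S5}, \ref{S6} and \ref{S7}.

\section{Switch Network Notation}\label{S2}

Let $\mJ$ be a finite set of links and $\mS\subset\bZ_+^\mJ$ a finite set of schedules. We assume that $0\in\mS$ and that the convex hull $\coS$ has nonempty interior. Let $\sm$ be the largest entry of any schedule, and put $\mS_Q=\{\sigma\wedge Q:\sigma\in\mS\}$. We call $\mS$ \emph{monotone} if it contains every nonnegative integer vector lying below one of its elements. We write $|\cdot|$ for the $\ell^1$ norm.

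Packets belong to a finite set of classes $\mK$. Each class resides at one link, and $k\in j$ means that class $k$ resides at link $j$. For a vector $x$ indexed by classes, we put $x_j=\sum_{k\in j}x_k$. A served packet of class $k$ joins class $l$ with probability $P_{kl}$, and leaves with the remaining probability. The matrix $P$ has spectral radius below one. The fixed routing of \cite{W,BDW} is obtained by taking a class for each stage of each route.

The external arrival vectors $a(1),a(2),\ldots\in\bZ_+^\mK$ are i.i.d.\ with finite mean $\nu$. Their coordinates may be dependent. Let $\lambda$ solve $\lambda=\nu+P^\T\lambda$, and assume that every $\lambda_k$ is positive. The load on link $j$ is $\bar a_j=\sum_{k\in j}\lambda_k$. The network is \emph{subcritical} if $\bar a$ is in the interior of $\coS$.

Let $X_k(t)$ and $Q_j(t)$ count the packets in class $k$ and at link $j$ at the end of slot $t$, and let $\mF_t$ be the history up to then. In slot $t+1$, a schedule $\sigma(t+1)$ is chosen and each link $j$ serves $\sigma_j(t+1)\wedge Q_j(t)$ packets. The routing decisions and $a(t+1)$ are then drawn, independently of everything earlier. Finally, packets join the backs of their new queues, with simultaneous arrivals in any order. Position $1$ is the front of a queue. We regard a packet as a new one each time it joins a queue.

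\section{Switch Policies}\label{S3}

A policy consists of a scheduler, which chooses $\sigma$, and a discipline, which chooses the packets.

\subsection{Proportional Scheduler}

Let $\bar\sigma(Q)$ solve
\[
\text{maximize}\quad\sum_{j}Q_j\log s_j\quad\text{over}\quad s\in\langle\mS_Q\rangle.
\]
Here and below, terms with zero weight are omitted. Given $\mF_t$, the Proportional Scheduler draws $\sigma(t+1)\in\mS_{Q(t)}$ with mean $\bar\sigma(Q(t))$.

\subsection{Smooth Disciplines}

Let $p_{j,i}(t)$ be the probability, given $\mF_t$, that the packet in position $i$ at link $j$ is served in slot $t+1$. It is zero for $i>Q_j(t)$. A discipline is \emph{smooth with modulus} $\omega$ if $\omega(L)\to0$ as $L\to\infty$ and, almost surely,
\begin{equation}\label{smooth}
\sum_{i\ge L}|p_{j,i}(t)-p_{j,i+1}(t)|\le\omega(L)\qquad\text{for all }j,\ t,\ L.
\end{equation}
In particular, $p_{j,i}(t)\le\omega(L)$ for $i\ge L$.

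\subsubsection*{Examples}

\begin{enumerate}
\item Suppose that $p_{j,i}(t)$ is nonincreasing in $i$. The sum in \eqref{smooth} is then $p_{j,L}(t)\le\sm/L$. This covers FIFO, random order, and serving the oldest packets of a uniform sample. It also covers any history-dependent switching among these rules.
\item Suppose that packets are chosen arbitrarily among the $L_0$ oldest, for instance by route priority. We may take $\omega(L)=2\sm L_0/L$.
\item Let $w\ge\sm$ be nondecreasing, integer valued and unbounded. Suppose that packets are drawn uniformly from $Q_j\wedge w(Q_j)$ consecutive positions, which an adversary places anywhere in the queue. We may take $\omega(L)=2\sm/(L\wedge w(L))$.
\end{enumerate}

\subsection{Random Access Scheduler}

Let $\mS$ be monotone. Each link keeps a running average $R_j$ of the service offered to it. Start from any $\sigma(0)\in\mS$ and $R(0)\in\coS$. At time $t$, put
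\[
n=3+\max_jQ_j,\qquad\gamma=n^{-1/2},\qquad\delta=(\log n)^{-1/3},\qquad W_j=\frac{Q_j}{n(R_j+\delta)}.
\]
\begin{description}
\item[RA1.] One uniformly chosen link $j$ redraws its entry of $\sigma(t)$. Among the values $v$ that keep the schedule in $\mS$, it picks $v$ with probability proportional to $\exp(vW_j(t)/\delta(t))$. The result is $\sigma(t+1)$.
\item[RA2.] Set $R(t+1)=R(t)+\gamma(t)(\sigma(t+1)-R(t))$.
\end{description}
When $\mS$ consists of the independent sets of an interference graph, feasibility in RA1 is checked by carrier sensing.

\section{Main results}\label{S4}

\begin{theorem}\label{T1}
Consider a subcritical network under the Proportional Scheduler and a smooth discipline with modulus $\omega$. There are a constant $t_*$ and a finite random variable $Z$, depending only on the network, the arrival law and $\omega$, such that from every initial state
\begin{equation}\label{dom}
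\bP(|Q(t)|>x)\le\bP(Z>x)\qquad\text{for all }x\ge0,\ t\ge t_*|Q(0)|.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $p>0$ and $\bE|a(1)|^{p+1}<\infty$, then $\bE Z^p<\infty$.
\item[(b)] If $|a(1)|$ has a finite exponential moment, then so does $Z$.
\item[(c)] Suppose that the ordered lists of classes in the queues form a time-homogeneous Markov chain. Then from every state this chain almost surely enters a positive recurrent communicating class.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Consider a subcritical network with monotone $\mS$, under the Random Access Scheduler and a smooth discipline with modulus $\omega(L)=\Omega/L$ for some constant $\Omega$. Then \eqref{dom} and (a) hold.
\end{theorem}

\begin{theorem}\label{T3}
For every $L\ge1$ there is a subcritical network with $\mS=\{0,1\}^6$, five fixed routes and bounded arrivals that has the following property. Under the Proportional Scheduler, any discipline that always serves one of the $L$ newest packets of a queue gives
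\[
\liminf_{t\to\infty}|Q(t)|/t\ge1/10\qquad\text{almost surely.}
\]
\end{theorem}

On unit-capacity links, uniform service among the $L$ newest packets has variation at most $2/L$ beyond position $L$. Thus Theorem \ref{T1} fails if $\omega$ is only required to have a small limit. Example 3 and Theorem \ref{T3} together give the criterion on $w$ stated in the introduction.

\section{Proof of Theorem \ref{T1}}\label{S5}

We first define regular sample paths and show that they drain. We then deduce the theorem. The lemmas showing that regularity is likely are proved last.

Throughout, $\beta>0$ is small and $\kappa=\beta^2$. The letters $C$ and $c$ denote positive constants that may change between lines. They, and the required smallness of $\beta$, depend only on the links, classes, $\mS$, $P$ and $\nu$. In particular they do not depend on $\kappa$ or $\omega$. Fix $\epsilon>0$ with $(1+\epsilon)\bar a\in\coS$.

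\subsection{Regular Paths}

Let $N=\lceil\kappa^{-4}\rceil$. A \emph{ladder} is a sequence of integers $m_0,\ldots,m_N$, each dividing the next, with
\begin{equation}\label{ladder}
m_0\ge\kappa^{-8},\qquad m_{i+1}\ge2\kappa^{-6}m_i,\qquad m_i\,\omega(\lceil\kappa^2m_{i+1}\rceil)\le\kappa^2.
\end{equation}
Since $\omega\to0$, every $m_0\ge\kappa^{-8}$ starts a ladder. Let $T\ge\kappa^{-6}m_N$ be a multiple of $m_N$. For $m$ in the ladder, $\mI_m$ denotes the partition of $(0,T]$ into \emph{frames} of $m$ slots.

For an interval $I$ of $m$ slots, let $A_k(I)$ and $D_k(I)$ count the packets that join class $k$ and that are served from it. Put
\[
e(I)=A(I)-m\nu-P^\T D(I).
\]
This is additive over adjacent intervals.

Fix an integer $\Lambda\ge|\nu|+|\mJ|\sm+1$. In a frame $I\in\mI_m$, the first $\Lambda m$ packets to join each class are \emph{ordinary}, and the others are \emph{surplus}. Put $\tilde A_k(I)=A_k(I)\wedge\Lambda m$. The ordinary packets joining link $j$ in $I$ form a \emph{block}. Each of them has as its \emph{tag} the probability vector $(\tilde A_k(I)/\tilde A_j(I):k\in j)$. The tag of a surplus or initial packet is the unit vector of its class. Let $\hat D^m(I')$ be the sum of the tags of the packets served in an interval $I'$.

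We use a regularized form of Massouli\'e's potential,
\[
\Phi(q)=\max_{s\in\coS}\sum_jq_j\log\frac{s_j+\kappa}{\bar a_j}.
\]
It satisfies
\begin{equation}\label{Phi}
|q|\log(1+\epsilon)\le\Phi(q)\le C|q|.
\end{equation}
For a frame $I=(u,u+m]$, put $q(I)=Q(u+m)$. Let $z_j(I)=s_j+\kappa$, where $s$ attains $\Phi(q(I))$. The pair $(I,j)$ is \emph{long} if $Q_j(u)$ or $Q_j(u+m)$ exceeds $\kappa^{-2}m$.

A path is \emph{regular} if, for every $i<N$, with $m=m_i$ and $M=m_{i+1}$,
\begin{align}
\sum_{I\in\mI_m}|e(I)|&\le C\kappa^4T,\tag{R1}\\
\sum_{I\in\mI_M}|D(I)-\hat D^m(I)|&\le C\kappa^2T,\tag{R2}\\
\sum_{I\in\mI_m}\ \sum_{j:\,(I,j)\text{ long}}m\big(D_j(I)/m-z_j(I)\big)^2&\le C\kappa^2T.\tag{R3}
\end{align}
The constants here are the ones obtained in Sections \ref{stab} and \ref{tech}.

We record two observations. First, $m\nu_k+(P^\T D(I))_k\le(\Lambda-1)m$. Hence
\begin{equation}\label{cap}
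|A(I)-\tilde A(I)|\le|e(I)|,\qquad|\tilde A(I)-m\nu-P^\T D(I)|\le|e(I)|,
\end{equation}
and a frame with surplus has $|e(I)|\ge m$. So under (R1), the number of surplus packets and the total length of frames with surplus are both at most $C\kappa^4T$.

Second, if $I=(u,u+m]$ has no surplus, the total variation of $Q$ over $I$ is at most $Cm$. If also $(I,j)$ is long, then
\begin{equation}\label{calm}
|Q(t)-q(I)|\le Cm,\qquad Q_j(t)\ge\kappa^{-2}m/2\ge\sm\qquad(u\le t\le u+m).
\end{equation}

\subsection{Regular Paths Drain}

\begin{proposition}\label{P1}
On a regular path with $|Q(0)|\le2\beta T$, we have $|Q(T)|\le C\beta^{5/4}T$.
\end{proposition}

\begin{proof}
For nonnegative arguments, with the usual conventions at zero, define
\[
\phi(x,y)=x\log\frac xy-x+y,\qquad h(x)=\sum_j\sum_{k\in j}x_k\log\frac{x_k\bar a_j}{x_j\lambda_k}.
\]
Both functions are nonnegative, convex and positively homogeneous, and hence subadditive. We have $h(x)\le C|x|$ and
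\begin{equation}\label{chain}
\sum_k\phi(x_k,m\lambda_k)=h(x)+\sum_j\phi(x_j,m\bar a_j).
\end{equation}
The function $u\log u$ is $\frac12$-H\"older on bounded intervals. By homogeneity, for $|x|,|y|\le Cm$,
\begin{equation}\label{holder}
|h(x)-h(y)|+\sum_k|\phi(x_k,m\lambda_k)-\phi(y_k,m\lambda_k)|\le C\sqrt{m|x-y|}.
\end{equation}

\emph{Step 1: choice of scale.} Let $H_i=\sum_{I\in\mI_{m_i}}h(D(I))$. Subadditivity gives $CT\ge H_0\ge\cdots\ge H_N\ge0$. Let $n_i$ count the pairs $(t,j)$ with $0\le t<T$ and
\[
\kappa^4m_i<Q_j(t)\le2\kappa^{-2}m_i.
\]
These ranges are disjoint by \eqref{ladder}, so $\sum_in_i\le|\mJ|T$. Therefore some $i<N$ satisfies
\begin{equation}\label{scale}
H_i-H_{i+1}+n_i\le C\kappa^4T.
\end{equation}
Put $m=m_i$ and $M=m_{i+1}$. Let $s\le t$ be multiples of $m_N$ in $[0,T]$. In Steps 2 and 3, $I$ and $I'$ range over the frames of $\mI_m$ and $\mI_M$, respectively, that lie in $(s,t]$.

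\emph{Step 2: entropy balance.} The difference $H_i-H_{i+1}$ is a sum of nonnegative terms, one for each frame of $\mI_M$. By \eqref{scale}, and then by (R2), \eqref{holder} and Cauchy--Schwarz,
\[
\sum_Ih(D(I))\le\sum_{I'}h(D(I'))+C\kappa^4T\le\sum_{I'}h(\hat D^m(I'))+C\kappa T.
\]
The last sum is at most the sum of $h(\text{tag})$ over packets served in $(s,t]$. Surplus packets and packets present at time $s$ contribute at most $C$ each. The blocks of a frame $I$ contribute at most $h(\tilde A(I))$. Thus
\begin{equation}\label{comp}
\sum_Ih(D(I))\le\sum_Ih(\tilde A(I))+C|Q(s)|+C\kappa T.
\end{equation}
Routing does not increase entropy. Indeed, $\lambda=\nu+P^\T\lambda$ and subadditivity give
\[
\sum_k\phi\big(m\nu_k+(P^\T D)_k,m\lambda_k\big)\le\sum_{k,l}P_{lk}\,\phi(D_l,m\lambda_l)\le\sum_l\phi(D_l,m\lambda_l).
\]
By \eqref{cap}, \eqref{holder}, (R1) and Cauchy--Schwarz, it follows that
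\[
\sum_{I,k}\phi(\tilde A_k(I),m\lambda_k)\le\sum_{I,k}\phi(D_k(I),m\lambda_k)+C\kappa^2T.
\]
Write $x_j=\tilde A_j(I)/m$ and $d_j=D_j(I)/m$, suppressing $I$. Combining the last display with \eqref{chain} and \eqref{comp}, we obtain
\begin{equation}\label{balance}
\sum_{I,j}m\big[\phi(x_j,\bar a_j)-\phi(d_j,\bar a_j)\big]\le C|Q(s)|+C\kappa T.
\end{equation}

\emph{Step 3: the potential.} Let $\Delta$ denote the increment over $I$, and write $z=z(I)$. The maximizer at the end of $I$ is feasible at its start. So, using \eqref{cap},
\[
\Delta\Phi(Q)\le\sum_j\Delta Q_j\log\frac{z_j}{\bar a_j}\le\sum_jm(x_j-d_j)\log\frac{z_j}{\bar a_j}+\frac C\kappa|e(I)|.
\]
In each coordinate we have the identity
\[
(x-d)\log(z/\bar a)=\phi(x,\bar a)-\phi(d,\bar a)+\phi(d,z)-\phi(x,z).
\]
For $x,d\in[0,C]$ and $z\in[\kappa,C]$,
\begin{equation}\label{two}
\phi(d,z)-\phi(x,z)\le-c(x-d)^2+\frac C\kappa\min\big\{(d-z)^2,\ |x-d|^{1/2}\big\}.
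\end{equation}
The first alternative follows from $\phi(d,z)\le(d-z)^2/z$ and $\phi(x,z)\ge2c(x-z)^2$. The second follows from H\"older continuity and $|\log z|\le C/\kappa$.

For long pairs, the last term of \eqref{two}, multiplied by $m$, sums to at most $C\kappa T$ by (R3).

For the other pairs, clip $Q_j$ to the interval $[\kappa^4m,\kappa^{-2}m]$. The clipped process falls by at most $\sm$ in a slot, and only from times counted by $n_i$. Its total variation on $[0,T]$ is therefore at most $\kappa^{-2}m+2\sm n_i\le C\kappa^4T$. On a pair that is not long, its increment is within $\kappa^4m$ of $\Delta Q_j$. With \eqref{cap} and (R1), this gives $\sum m|x_j-d_j|\le C\kappa^4T$ over these pairs. By Cauchy--Schwarz, $\sum m|x_j-d_j|^{1/2}\le C\kappa^2T$. So these pairs also contribute at most $C\kappa T$.

Summing over frames and using \eqref{Phi} and \eqref{balance}, we conclude that
\begin{equation}\label{energy}
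|Q(t)|+\sum_{I,j}m(x_j-d_j)^2\le C\big(|Q(s)|+\kappa T\big).
\end{equation}

\emph{Step 4: draining.} Apply \eqref{energy} with $s=0$. It gives $|Q(t)|\le C\beta T$ at multiples of $m_N$. With Cauchy--Schwarz, \eqref{cap} and (R1), it also gives
\[
\sum_{I\in\mI_m}|\Delta Q|\le C\beta^{1/2}T.
\]
Choose a multiple $w$ of $m_N$ in $[\beta^{3/4}T,2\beta^{3/4}T]$. On one of the first $\lfloor T/w\rfloor$ consecutive intervals of length $w$, say $J=(s,s+w]$, the sum of $|\Delta Q|$ is at most $C\beta^{1/2}w$. Put $q=Q(s)$. Then $|q(I)-q|\le C\beta^{5/4}T$ for each frame $I\in\mI_m$ inside $J$.

By \eqref{Phi} and Jensen's inequality, $\sum_jq_j(I)z_j(I)/\bar a_j\ge(1+\epsilon)|q(I)|$. In this inequality we replace $q(I)$ by $q$ and $z_j(I)$ by $d_j$, multiply by $m$, and sum over $I\subset J$. If $(I,j)$ is not long, then $q_j\le C\beta^{5/4}T$. Over long pairs, $\sum m|d_j-z_j|\le C\kappa T$ by (R3). Hence
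\[
\sum_jq_jD_j(J)/\bar a_j\ge(1+\epsilon)w|q|-Cw\beta^{5/4}T-C\kappa T|q|.
\]
On the other hand,
\[
0\le X(s+w)=X(s)+w\nu+e(J)-(\mathrm{Id}-P^\T)D(J).
\]
Multiplying by the nonnegative matrix $(\mathrm{Id}-P^\T)^{-1}$ gives $D_j(J)\le w\bar a_j+C\beta T$. Combining the two bounds and dividing by $w$,
\[
\epsilon|q|\le C\beta^{5/4}T+C\beta^{1/4}|q|.
\]
For small $\beta$ this gives $|Q(s)|\le C\beta^{5/4}T$. Now apply \eqref{energy} between $s$ and $T$.
\end{proof}

\subsection{Stability}\label{stab}

We say that an event holds \emph{with high probability} if it fails with probability at most $CNe^{-\kappa^8T}$. The following lemmas are proved in Section \ref{tech}.

\begin{lemma}\label{noise}
Let $\zeta(t)$ be martingale differences with $|\zeta(t)|\le b$, and let $m$ be in the ladder. Outside an event of probability at most $e^{-\kappa^8T}$,
\[
\sum_{I\in\mI_m}\Big|\sum_{t\in I}\zeta(t)\Big|\le2b\kappa^4T.
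\]
\end{lemma}

\begin{lemma}\label{sort}
Under any scheduler and any smooth discipline with modulus $\omega$, (R2) holds with high probability.
\end{lemma}

\begin{lemma}\label{track}
Under the Proportional Scheduler, with high probability (R1) implies (R3).
\end{lemma}

By the law of large numbers in $L^1$, we can choose an integer $\ell\ge\kappa^{-8}$ such that the i.i.d.\ variables
\[
\xi_r=\Big|\sum_{(r-1)\ell<t\le r\ell}(a(t)-\nu)\Big|
\]
have mean less than $\kappa^4\ell/4$. For multiples $u\le v$ of $\ell$, let $\xi(u,v)$ be the sum of $\xi_r$ over $u<r\ell\le v$.

\begin{proposition}\label{P2}
For $\beta$ sufficiently small there is $T_*$ such that, for all multiples $u\ge0$ and $T\ge T_*$ of $\ell$,
\[
\bP\Big(|Q(u)|\le\beta T,\ \ \xi(u,u+T)\le\kappa^4T,\ \ |Q(u+T)|>\beta T/3\Big)\le e^{-\kappa^8T/3}.
\]
\end{proposition}

\begin{proof}
Shift time so that $u=0$. Fix a ladder with $m_0=\ell$, and round $T$ down to a multiple $T'$ of $m_N$. For large $T$ we have $T'\ge\max\{T/2,\kappa^{-6}m_N\}$. Suppose that $|Q(0)|\le\beta T$ and $\xi(0,T)\le\kappa^4T$.

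The vector $e(I)$ is the sum of $\sum_{t\in I}(a(t)-\nu)$ and a routing martingale with bounded differences. So Lemma \ref{noise} gives (R1) on $(0,T']$, and Lemmas \ref{sort} and \ref{track} give (R2) and (R3). The total exceptional probability is at most $CNe^{-\kappa^8T/2}$.

At most $|\nu|m_N+\kappa^4T\le C\kappa^4T$ packets enter the network in $(T',T]$. Proposition \ref{P1} thus gives $|Q(T)|\le C\beta^{5/4}T$. This is at most $\beta T/3$ for small $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $\beta$ as in Proposition \ref{P2}. Let $t=n\ell\ge2|Q(0)|/\beta$, and put
\[
B=\max_{0\le r\le n}\big[\xi(t-r\ell,t)-\kappa^4r\ell/4\big].
\]
This is stochastically dominated by the finite supremum $B_\infty$ of a random walk with negative drift and steps $\xi_r-\kappa^4\ell/4$.

Let $t_i=t-\ell\lfloor2^{-i}n\rfloor$ and $T_i=t_{i+1}-t_i$. Then $t_0=0$ and $t-t_i\le2T_i$. Also $T_i/3\le T_{i+1}<T_i$ whenever $T_i\ge2\ell$. Fix $x\ge\max\{T_*,2\ell\}$, and let $r$ be the first index with $T_r<x$.

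Suppose that $B\le\kappa^4x/2$. Then $\xi(t_i,t)\le\kappa^4T_i$ for $i<r$. Suppose also that the event in Proposition \ref{P2} occurs on none of the intervals $(t_i,t_{i+1}]$ with $i<r$. Since $|Q(0)|\le\beta T_0$, induction gives $|Q(t_i)|\le\beta T_i$ for $i\le r$. At most $2x|\nu|+\kappa^4x$ packets enter in $(t_r,t]$, so $|Q(t)|\le Cx$. Therefore
\begin{equation}\label{tail}
\bP(|Q(t)|>Cx)\le\bP(B_\infty>\kappa^4x/2)+\sum_{T\ge x}e^{-\kappa^8T/3}.
\end{equation}
For general $t$, round down to a multiple of $\ell$ and add the arrivals of fewer than $\ell$ slots. This proves \eqref{dom} with $t_*=2/\beta+\ell$.

The supremum of a random walk with negative drift has a finite $p$th moment if the steps have a finite $(p+1)$th moment \cite[Theorem X.2.1]{As}. By Lundberg's inequality, it has an exponential tail if the steps have a finite exponential moment. With \eqref{tail}, these facts give (a) and (b).

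For (c), only finitely many states have $|Q|\le x$. The probability of occupying any given transient or null recurrent state tends to zero. By \eqref{dom}, the probability of lying in a positive recurrent class therefore tends to one.
\end{proof}

\subsection{Technical Lemmas}\label{tech}

\begin{proof}[Proof of Lemma \ref{noise}]
The sum of absolute values is a maximum over $2^{T/m}$ choices of signs, one sign per frame. For each choice, Azuma's inequality bounds the probability of exceeding $2b\kappa^4T$ by $e^{-2\kappa^8T}$. Since $m\ge\kappa^{-8}$, a union bound gives the result.
\end{proof}

The next proof shows that a smooth discipline cannot separate the classes within a block, except near the front of the queue.

\begin{proof}[Proof of Lemma \ref{sort}]
Fix $m=m_i$, $M=m_{i+1}$, a link $j$ and a class $k\in j$. Put $L=\lceil\kappa^2M\rceil$. Give each packet at $j$ the value
\[
f=\mathbf 1\{\text{its class is }k\}-(\text{the $k$th entry of its tag})\in[-1,1].
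\]
Packets outside blocks have value zero. The block $b$ formed in the $b$th frame has at most $Cm$ packets. Their values sum to zero and are known at time $t_b=bm$. For $t\ge t_b$, let $N_b(t)$ be the number of them still queued, and let $S_b(t)$ be the sum of the values of those packets.

Call $b$ \emph{deep} at time $t\ge t_b$ if at least $L$ packets that preceded its frame are still queued. A block that is not deep never becomes deep. Considering the latest completed block that is not deep, we see that all such blocks together hold at most $L+Cm$ packets.

Let $U(t)$ be the sum of $S_b(t)$ over deep blocks. At a multiple $t$ of $m$, the total value served so far is $-\sum_{t_b\le t}S_b(t)$. Hence, for $I=(u,v]\in\mI_M$,
\[
|D_k(I)-\hat D^m_k(I)|\le|U(v)-U(u)|+2L+Cm.
\]
The last two terms sum to at most $C\kappa^2T$ over $\mI_M$.

From now on, consider only blocks that are deep at time $t_b\le T$. Let $\tau_b$ be the first later time at which $b$ is not deep, or $T$ if that is earlier. For $t_b\le t<\tau_b$, let $g_b(t)$ be the conditional mean of the value served from $b$ in slot $t+1$. The process $U$ changes when a block is completed, is served, or ceases to be deep. By Lemma \ref{noise}, with high probability
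\begin{equation}\label{Uvar}
\sum_{(u,v]\in\mI_M}|U(v)-U(u)|\le\sum_b\Big(|S_b(t_b)|+|S_b(\tau_b)|+\sum_{t_b\le t<\tau_b}|g_b(t)|\Big)+C\kappa^4T.
\end{equation}

The term $|S_b(t_b)|$ is at most the number of packets of $b$ served during its own frame. These were served from positions beyond $L$. In any slot, the conditional mean number of ordinary packets of the current frame served from such positions is at most $Cm\omega(L)\le C\kappa^2$. So, by Lemma \ref{noise}, with high probability
\begin{equation}\label{birth}
\sum_b|S_b(t_b)|\le C\kappa^2T.
\end{equation}

For the other terms, put $V_b=(S_b^2+2\sm N_b)^{1/2}$. Take a nonempty deep block at time $t$. Let $\bar p_b$ be the average of $p_{j,i}(t)$ over its packets, and let $v_b$ be the difference between the largest and smallest of these probabilities. Then
\[
|g_b-\bar p_bS_b|\le N_bv_b.
\]
Deep blocks occupy disjoint ranges of positions beyond $L$, so \eqref{smooth} gives $\sum_bv_b\le\omega(L)$.

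The number of packets served from $b$ has conditional mean $\bar p_bN_b$. The square of the value served is at most $\sm$ times this number. Writing $\Delta$ for the increment over the slot,
\begin{align*}
\bE[\Delta(V_b^2)\mid\mF_t]&\le-2S_bg_b-\sm\bar p_bN_b\\
&\le-\tfrac12\bar p_bV_b^2+2V_bN_bv_b.
\end{align*}
Since $\Delta V_b\le\Delta(V_b^2)/(2V_b)$, it follows that
\[
\bE[\Delta V_b\mid\mF_t]\le-\tfrac14\bar p_bV_b+N_bv_b\le-\tfrac14|g_b|+Cmv_b.
\]
Empty blocks contribute nothing. A service changes a single $V_b$, by at most $1+\sqrt{2\sm}$. So the sum of these increments over deep blocks is bounded in each slot. Summing over time and applying Lemma \ref{noise}, with high probability
\[
\sum_b\Big(V_b(\tau_b)+\frac14\sum_{t_b\le t<\tau_b}|g_b(t)|\Big)\le\sum_bV_b(t_b)+Cm\omega(L)T+C\kappa^4T.
\]
There are at most $T/m$ blocks, and $V_b(t_b)\le|S_b(t_b)|+C\sqrt m$. By \eqref{birth} and \eqref{ladder}, the right side is at most $C\kappa^2T$. As $|S_b|\le V_b$, the same bound holds for \eqref{Uvar}. Finally, take a union bound over $i$ and $k$.
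\end{proof}

For Lemma \ref{track} we need continuity of the proportionally fair rates, even at queues much shorter than the longest one. The cone decomposition below is the one used in integer programming proximity theorems \cite{CGST}.

\begin{lemma}\label{sens}
Let $\mP\subset[0,\sm]^\mJ$ be a polytope, let $q,q'\ge0$, and let $\eta,\eta'\in[0,1]$. Suppose that $s$ and $s'$ maximize $\sum_iq_i\log(y_i+\eta)$ and $\sum_iq'_i\log(y_i+\eta')$, respectively, over $y\in\mP$, and that both maxima are finite. If $q_j>0$, then
\[
|s_j-s_j'|\le C_\mP\Big(|\eta-\eta'|+\sqrt{|q-q'|/q_j}\Big),
\]
where $C_\mP$ depends only on $\mP$ and $\sm$.
\end{lemma}

\begin{proof}
Assume $s_j\ne s_j'$. Write $\mP=\{y:Gy\le g\}$, including the constraints $y_i\ge0$. Consider the cone of vectors $v$ such that each entry of $Gv$ is zero or has the sign of the same entry of $G(s'-s)$. This cone is pointed, and it is one of finitely many determined by $G$.

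By Carath\'eodory's theorem, $s'-s$ is a sum of at most $|\mJ|$ vectors on extreme rays of the cone. Choose a summand $v$ with $|v_j|\ge|s_j'-s_j|/|\mJ|$. Each entry of $Gv$ lies between zero and the same entry of $G(s'-s)$. Hence $s+v$ and $s'-v$ belong to $\mP$, and $v_i(s_i'-s_i)\ge v_i^2$. Since only finitely many rays can occur, each nonzero $v_i$ satisfies $|v_i|\ge c_\mP|v_j|$.

If some nonzero $v_i$ has $|v_i|\le6|\eta-\eta'|$, the claim follows. Otherwise, for $i$ in the support of $v$, put
\[
b_i=s_i+\eta+v_i/3,\qquad b_i'=s_i'+\eta'-v_i/3.
\]
These numbers lie in $[|v_i|/3,\sm+1]$, and $v_i(b_i'-b_i)\ge v_i^2/6$. Optimality and concavity along the two segments give
\[
\sum_iq_iv_i/b_i\le0\le\sum_iq_i'v_i/b_i'.
\]
The claim now follows from
\[
\frac{q_jv_j^2}{6(\sm+1)^2}\le\sum_iq_iv_i\Big(\frac1{b_i}-\frac1{b_i'}\Big)\le\sum_i(q_i'-q_i)\frac{v_i}{b_i'}\le3|q-q'|.\qedhere
\]
\end{proof}

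\begin{proof}[Proof of Lemma \ref{track}]
Under (R1), frames with surplus contribute at most $C\kappa^4T$ to (R3). Let $(I,j)$ be long, where $I=(u,u+m]$ has no surplus, and let $Q=Q(t)$ with $u\le t<u+m$. Form $Q^\circ$ from $Q$ by setting all entries below $\sm$ to zero.

The polytopes $\langle\mS_Q\rangle$ and $\coS$ have the same projection onto the support of $Q^\circ$. By strict concavity, the maximizers of $\sum_iQ_i^\circ\log(s_i+\kappa)$ over these two polytopes have the same $j$th coordinate. Only finitely many polytopes $\langle\mS_Q\rangle$ occur. Applying Lemma \ref{sens} once in each of the two polytopes, and using \eqref{calm}, we obtain
\[
|\bar\sigma_j(Q)-z_j(I)|\le C\kappa.
\]
The variables $\zeta(t)=\sigma_j(t)-\bar\sigma_j(Q(t-1))$ are bounded martingale differences, and so
\[
m\big(D_j(I)/m-z_j(I)\big)^2\le C\kappa^2m+C\Big|\sum_{t\in I}\zeta(t)\Big|.
\]
Summing and applying Lemma \ref{noise} gives (R3).
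\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S6}

The scheduler entered Section \ref{S5} only through (R3). We verify (R3) for the Random Access Scheduler, with a ladder whose frames have length of order $T$. This is where we use $\omega(L)=\Omega/L$.

Fix an integer $b\ge\max\{2\kappa^{-6},\Omega\kappa^{-4}\}$. In the proof of Proposition \ref{P2}, take $m_i=b^im_0$, where $m_0$ is the largest multiple of $\ell$ with $m_N\le\kappa^6T/2$. For large $T$ this is a ladder. Round $T$ down as in that proof, and denote the result by $T$ again.

We work on the event that $|Q(0)|\le2\beta T$ and $\xi(0,T)\le2\kappa^4T$. On this event at most $CT$ packets enter the network. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $\kappa$ and $\Omega$ fixed, uniformly over paths.

Call $(I,j)$ \emph{active} if it is long and $I=(u,u+m]$ has no surplus. By \eqref{calm}, there is $c_1>0$, depending also on $\kappa$ and $\Omega$, such that every active pair satisfies
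\begin{equation}\label{macro}
c_1T\le Q_j(t)\le n(t)\le T/c_1,\qquad|\gamma(t)/\gamma(u)-1|\le C\kappa^2
\end{equation}
for $u\le t\le u+m$. Define the regret
\[
\rho(t)=\max_{\sigma\in\mS}W(t)\cdot\sigma-W(t)\cdot\sigma(t+1)\in[0,C/\delta(t)].
\]
The next lemma is a time scale separation argument of the kind used in \cite{SS}.

\begin{lemma}\label{regret}
For large $T$, outside an event of probability at most $\exp(-T^{3/4})$, every active pair has $\sum_{u\le t<u+m}\rho(t)=o(T)$.
\end{lemma}

\begin{proof}
Cut $(0,T]$ into stretches of $\tau=\lfloor T^{1/8}\rfloor$ slots, discarding the remainder. Call a stretch $(v,v+\tau]$ \emph{good} if $c_1T\le n(v)\le T/c_1$ and at most $\sqrt T$ packets enter the network during it.

Condition on $\mF_v$, with $n(v)$ in this range. Until more than $\sqrt T$ packets have entered, $Q$ moves by $O(\sqrt T)$ and $R$ moves by $O(T^{-3/8})$ within the stretch. Since $\delta^{-3}=O(\log T)$, both $W$ and $W/\delta$ move by at most $T^{-1/3}$. The transition probabilities of RA1 are Lipschitz in $W/\delta$. We can therefore couple $\sigma$ with the chain whose parameters are frozen at time $v$, so that the probability that the stretch is good and the two differ on it is $O(\tau T^{-1/3})$.

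The frozen chain is reversible with respect to $\pi(\sigma)\propto\exp(W\cdot\sigma/\delta)$. Since $\mS$ is monotone and $W_j\le1/\delta$, this chain moves from any state to $0$ in $|\mJ|$ steps with probability at least $\exp(-C\delta^{-2})=T^{-o(1)}$. By Doeblin's argument, its total variation distances from $\pi$ sum over time to at most $T^{o(1)}$. The entropy of $\pi$ is at most $\log|\mS|$, so the mean regret under $\pi$ is at most $\delta\log|\mS|=o(1)$.

Let $Y$ be the total regret over the stretch if it is good, and zero otherwise. We have $0\le Y\le\tau\log T$, and the estimates above give $\bE[Y\mid\mF_v]=o(\tau)$. Apply Azuma's inequality with deviation $T/\log T$. It shows that the sum of $Y$ over all stretches is $o(T)$, except with probability
\[
\exp\big(-T/(2\tau\log^4T)\big)\le\exp(-T^{3/4}).
\]
Only $O(\sqrt T)$ stretches have more than $\sqrt T$ external arrivals. So all but $O(T^{5/8})$ slots of an active frame lie in good stretches. Each remaining slot contributes at most $\log T$.
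\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Assume the conclusion of Lemma \ref{regret}, and fix an active pair $(I,j)$. Sums over $t$ run through $u\le t<u+m$. Put
\[
F_t(s)=\sum_i\frac{Q_i(t)}{n(t)}\log(s_i+\delta(t)).
\]
Let $s^t$ maximize $F_t$ over $\coS$, and let $G(t)=F_t(s^t)-F_t(R(t))$. We have $R(t)\in\coS$ and $\nabla F_t(R(t))=W(t)$. By concavity,
\[
0\le G(t)\le\rho(t)+W(t)\cdot(\sigma(t+1)-R(t)).
\]
By RA2 and Taylor's theorem,
\[
\gamma(t)G(t)\le\gamma(t)\rho(t)+F_t(R(t+1))-F_t(R(t))+C\gamma(t)^2/\delta(t)^2.
\]
By \eqref{macro}, uniformly on $\coS$,
\[
|F_t|=O(\log T),\qquad|F_{t+1}-F_t|=O\big(|Q(t+1)-Q(t)|\,T^{-1}\log T\big).
\]
The total variation of $Q$ over $I$ is $O(T)$. Thus the terms involving $F_t$ telescope to $O(\log T)$, and the Taylor remainders also sum to $O(\log T)$. Dividing by $\gamma(u)$ gives
\[
\sum_tG(t)\le C\sum_t\rho(t)+O(\sqrt T\log T)=o(T).
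\]
Strong concavity and \eqref{macro} give $G(t)\ge c\,c_1^2(R_j(t)-s_j^t)^2$. Hence $\sum_t|R_j(t)-s_j^t|=o(T)$. For large $T$ we have $\delta(t)\le\kappa$, so Lemma \ref{sens} and \eqref{calm} give $|s_j^t-z_j(I)|\le C\kappa$.

Link $j$ uses all the service offered during $I$, and
\[
\sum_t\gamma(t)\big(\sigma_j(t+1)-R_j(t)\big)=R_j(u+m)-R_j(u).
\]
By \eqref{macro}, it follows that $|D_j(I)-\sum_tR_j(t)|\le C\kappa^2m+O(\sqrt T)$. Since $m$ is of order $T$, these estimates show that, for large $T$,
\[
|D_j(I)/m-z_j(I)|\le C\kappa,
\]
with $C$ independent of $\kappa$. Under (R1), frames with surplus contribute at most $C\kappa^4T$. This proves (R3).

Proposition \ref{P2} therefore holds with $e^{-\sqrt T}$ on its right side. So does \eqref{tail}, with this summand. The conclusions \eqref{dom} and (a) follow as before.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S7}

As in the Rybko--Stolyar network \cite{RS}, we arrange that two links rarely work together, although their loads add to more than one.

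\begin{proof}[Proof of Theorem \ref{T3}]
The links are $\mathsf F_s,\mathsf G_s,\mathsf B_s$ for $s=1,2$. Since $\mS=\{0,1\}^6$, every nonempty link serves one packet per slot. With $s'=3-s$, the routes are
\[
(\mathsf F_s,\mathsf B_s,\mathsf F_{s'},\mathsf G_{s'}),\quad(\mathsf G_s,\mathsf B_s,\mathsf F_{s'},\mathsf G_{s'})\quad(s=1,2),\qquad(\mathsf B_1,\mathsf F_2,\mathsf G_2).
\]
Each slot independently has a \emph{burst} with probability $p$, and otherwise has no external arrivals. A burst brings $0.3/p$ packets to each of the first four routes. It brings a uniform number from $\{1,\ldots,n\}$ to the fifth. Choose an integer $d$ large, then $n$ large, and then $p$ small with $0.3/p$ an integer, so that
\begin{equation}\label{param}
\sqrt{2\theta}+p(n+3L+2)\le0.1,\qquad\text{where }\theta=\frac{8L}d+\frac{6L+2d+1}n.
\end{equation}
All loads are at most $0.9+np<1$.

A \emph{round} runs from just after one burst to the next, excluding the external arrivals of the latter. A packet at an $\mathsf F$ or $\mathsf G$ link is \emph{fresh} if it has not yet visited a $\mathsf B$ link. It is \emph{stale} if it left its $\mathsf B$ link before the current round.

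\emph{Blocking.} Consider a run of consecutive slots, within one round, in which $\mathsf B_s$ always serves. We claim that at most $3L$ packets are passed to $\mathsf B_{s'}$ during the run.

If a link receives a packet in all but $g$ slots of the run, its length never falls by more than $g$. It therefore serves at most $L+g$ of the packets present at the start, and these include all its fresh packets. At $\mathsf F_{s'}$ we have $g=0$, so it serves at most $L$ fresh packets. It can be idle only in the first slot, and then it has no fresh packets. Hence $g\le L$ at $\mathsf G_{s'}$, which serves at most $2L$ fresh packets. This proves the claim.

\emph{Good rounds.} Within a round, an $\mathsf F$ or $\mathsf G$ link receives at most one packet per slot. If $L$ packets received in this round are present, it must serve one of them. So at most $L$ of them remain at the end. Each round thus creates at most $4L$ stale packets, and each of these is served at most twice more.

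Write $B_s$ for the queue length at $\mathsf B_s$. Call a round \emph{good} if $|B_1-B_2|>3L+d$ at its start and it contains at most $d$ services of stale packets. Given the history before the burst, the first condition fails with probability at most $(6L+2d+1)/n$. By the martingale strong law and the count of stale packets, the long-run upper fraction of bad rounds is at most $\theta$.

Round lengths are i.i.d., with mean $1/p$ and second moment at most $2/p^2$. By Cauchy--Schwarz, bad rounds occupy a long-run upper fraction of time of at most $\sqrt{2\theta}$.

\emph{Shared slots.} Call a slot \emph{shared} if both $\mathsf B$ links serve, and put $\mu=B_1\wedge B_2$. Take a good round that starts with $B_s>B_{s'}$. Until $\mathsf B_s$ first empties, the blocking claim shows that $\mathsf B_{s'}$ serves at most $\mu_{\rm start}+3L$ packets.

Suppose that $\mathsf F_s$ or $\mathsf G_s$ still held a fresh packet when $\mathsf B_s$ first emptied. That link would have served in every slot so far. All but $\mu_{\rm start}+3L+d$ of its services would have fed $\mathsf B_s$. This is impossible, since $B_s$ started above that number. So once $\mathsf B_s$ empties, it stays empty for the rest of the round. Whether or not it empties, the round has at most $\mu_{\rm start}-\mu_{\rm end}+3L$ shared slots.

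Every round, good or bad, has $\mu_{\rm end}\le\mu_{\rm start}+3L+2$. If all its slots are shared, this follows from the blocking claim. Otherwise, a $\mathsf B$ link that is idle in the last unshared slot receives at most two packets in that slot and at most $3L$ afterwards.

A burst raises $\mu$ by at most $n$. Summing over the first $r$ rounds, the good ones contain at most $(n+3L+2)r+O(1)$ shared slots. By \eqref{param}, the long-run upper fraction of shared slots is at most $0.1$.

The two $\mathsf B$ links therefore serve at most $1.1t+o(t)$ packets by time $t$. At least $1.2t-o(t)$ packets have arrived by then, and each must pass through a $\mathsf B$ link before leaving. The theorem follows.
\end{proof}

\section{Conclusions and Future Work}

The maximum stability of the Proportional Scheduler extends from random order and FIFO to all smooth disciplines. For monotone schedule sets and modulus $O(1/L)$, it also extends to a random access implementation.

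Smoothness is sufficient, and it is necessary within the family of windows on the newest packets. We do not claim that it is necessary for every discipline. Our constants deteriorate quickly near the boundary of the capacity region, so they do not address the linear growth of delay with route length suggested in \cite{W}. It also remains open whether the Random Access Scheduler can do without the longest queue length.

\end{document}
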